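\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\setlist[enumerate]{label=(\roman*),leftmargin=2em}

\begin{document}

\title{Five Judges Suffice: Reusing LLM-as-a-Judge Calibration\\ When Every Error Rate Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A large language model (LLM) judge is often calibrated against human labels on one system and then used to score another. Rogan--Gladen correction assumes that the judge's error rates carry over, and prediction-powered inference assumes that its predictive values do. We show that a panel of judges needs neither assumption. We let the prevalence and every judge's confusion matrix change arbitrarily, and carry over only the dependence among the judges given the human label. Our main result is that, for \emph{every} positive calibration law, five informative judges determine the new mean up to at most two candidates, with no new human labels. Both numbers are sharp. If each judge's interactions with $\Delta$ unknown others may also change, $12\Delta+5$ judges suffice. For almost every calibration law the answer is unique under all such shifts. We construct confidence sets with finite-sample coverage and, for $\Delta=0$, determine their optimal expected length: it is of order $N^{-1/2}$, $N^{-1/4}$ or $N^{-1/6}$, according to an explicit condition on the calibration curve. We also derive the efficient influence function and prove local identification for labels with any number of levels.
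\end{abstract}

\section{Introduction}

Human labels are the expensive part of LLM-as-a-judge evaluation, and the systems being evaluated change faster than labels can be collected. An evaluator therefore often holds:
\begin{itemize}
\item a \emph{calibration set} of outputs from an earlier system, with human labels and LLM judgments, and
\item a \emph{test set} of outputs from a new system, with LLM judgments only.
\end{itemize}
The new system may be better than the old one. It may also be better at pleasing the judges. \emph{Can the old labels separate these two changes when every judge is affected?}

Two corrections are in common use. The Rogan--Gladen (RG) estimator inverts the judge's confusion matrix \citep{rg,lee}. Prediction-powered inference (PPI) and its efficient versions regress the human label on the judgment \citep{ppi,ppipp}. \citet{chen} compare the two when both sets have the same distribution, and leave panels of judges and distribution shift as open directions. Under shift, RG needs stable error rates and the regression needs stable predictive values. Recent work stresses that judge errors can depend on the system being judged, and that shared calibration can then be badly biased \citep{fiedler,li}.

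A third approach discards the labels and fits a latent class model to the panel \citep{ds}. With three conditionally independent judges, the fit is unique up to exchanging the classes \citep{kruskal,amr}. Independence is hard to defend for judges trained on similar data, and the estimates are sensitive to how dependence is modeled \citep{ad}.

In this paper, we use the calibration set to learn what latent class analysis has to assume, namely the dependence among the judges. We let the quantities that RG and PPI hold fixed change freely. For this \emph{drift model} we prove that:
(1) five informative judges leave at most two possible test laws, whatever the dependence, and four judges can leave three;
(2) the same conclusion holds with $12\Delta+5$ judges when the dependence also changes along an unknown graph of degree $\Delta$; and
(3) valid confidence sets shrink at least as fast as $N^{-1/6}$, and for $\Delta=0$ their optimal rate takes exactly three values.
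The first statement is a counterpart of Kruskal's theorem for two classes in which the judges may depend on one another in any known way.

Our model is an exponential tilt model in the sense of \citet{maity}, who obtain identification from anchor regions in which the label is known. We need no such regions. Sparse joint shift \citep{sjs} requires some features to be unaffected by the shift, whereas here every judge is affected. Models that combine label shift with an unrestricted covariate shift are not identified without further information \citep{hirr,tasche}. For latent class models with dependence, \citet{sv} study local identification and \citet{gmrs} study global identification, in both cases for a known graph of conditional independences. Our calibration law need not satisfy any conditional independence, and the graph of the change is unknown.

Several ideas in the proofs have earlier sources. Our splitting lemma is a rank-growth argument of the kind used by \citet{lp} and \citet{gs}, and its first part is closely related to the splitting theorem of the former. Fixing the neighbors of a few judges to obtain a product structure follows \citet{gmrs}. Rates of the form $N^{-1/(2r)}$ at points of singular information are classical \citep{rcbr}. What we add there is that $r$ never exceeds three, together with the exact set on which each rate occurs.

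\section{Calibration Methods under Distribution Shift}

\subsection{Problem setup}

Let $Y\in\{0,1\}$ be the human label and $\hY=(\hY_1,\dots,\hY_K)$ the outputs of $K$ judges. Judge $j$ takes values in a finite set $\cS_j$ with at least two elements, and $\cS=\prod_j\cS_j$. The \textbf{calibration set} consists of $m$ i.i.d.\ pairs $(\hY,Y)$ from a law $P$. The independent \textbf{test set} consists of $n$ i.i.d.\ draws from a law $Q$, of which only $\hY$ is observed. Both laws are unknown and give positive probability to every cell. The target is
\[
\theta=\E_Q[Y].
\]
We write $p(s)=Q(\hY=s)$ for the observable law of the test set and $\mu(s)=\E_Q[Y\mid\hY=s]$ for its unobservable calibration curve. In asymptotic statements, $\cS$ is fixed, $N=n+m\to\infty$ and $n/m\to\gamma_1\in(0,\infty)$.

\subsection{Rogan--Gladen and prediction-powered inference}

For one binary judge with sensitivity $q_1$ and specificity $q_0$ under $P$, RG and the regression form of PPI estimate
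\[
\theta_{\mathrm{RG}}=\frac{p(1)+q_0-1}{q_0+q_1-1},
\qquad
\theta_{\mathrm{PPI}}=\sum_s p(s)\,P(Y=1\mid\hY=s).
\]
Write $Q(s,y)=w(s,y)P(s,y)$. The first quantity equals $\theta$ under \emph{label shift}, where $w$ depends only on $y$. The second equals $\theta$ under \emph{covariate shift}, where $w$ depends only on $s$. The data can never rule out covariate shift, since it can produce any $p$.

\subsection{The drift model}

We allow a separate reweighting for each judge within each class:
\begin{equation}\label{eq:drift}
Q(s,y)=P(s,y)\prod_{j=1}^K w_j(s_j,y),\qquad w_j>0\text{ unknown}.
\end{equation}
This includes label shift, covariate shift in any one judge, and all compositions of these. It is also the form of the maximizer of $\E_Q[\sum_j r_j(\hY_j,Y)]-\mathrm{KL}(Q\|P)$, for arbitrary rewards $r_j$. What stays fixed are the odds ratios between judges, given $Y$ and the remaining judges.

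Some of these odds ratios can be allowed to change too. For a graph $G$ on the judges, call a function on $\cS$ \emph{$G$-additive} if it is a sum of terms, each depending only on the judges in one clique of $G$. When $G$ has no edges we say \emph{additive}. The law $Q=wP$ is a \emph{$\Delta$-drift} of $P$ if $\log w(\cdot,0)$ and $\log w(\cdot,1)$ are $G$-additive for some graph $G$ of maximum degree at most $\Delta$. The graph is unknown. Model \eqref{eq:drift} is the case $\Delta=0$.

\begin{proposition}[Scope of the model]\label{prop:scope}
Fix $P$ and $\theta\in(0,1)$.
\begin{enumerate}
\item For any $K$ confusion matrices with positive entries, exactly one $0$-drift of $P$ has these confusion matrices and mean $\theta$.
\item For any positive $p$, some law of the form $a(s)b(y)P(s,y)$ has marginal $p$ and mean $\theta$.
\end{enumerate}
\end{proposition}

By (i), the model does not restrict any judge's sensitivity, specificity or predictive values. By (ii), a model that composes the two kinds of shift must restrict the covariate part. In particular, nothing can be learned about $\theta$ when $K\le\Delta+1$.

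\section{Identification without conditional independence}

With unlimited data we would know $P$ and $p$. This raises the question:
\begin{quote}
\emph{How many drifts of $P$ can produce the same distribution of judgments?}
\end{quote}

Call a judge \emph{informative} under $Q$ if changing its output, with the other outputs held fixed, always changes $\mu$. For a binary judge this is the RG condition $q_0+q_1\ne1$, imposed conditionally on the other judgments. It holds whenever $\mu$ is strictly increasing in that judge's score.

\begin{proposition}[Main result]\label{prop:main}
Let $P$ be any positive law, and let $Q$ be a $\Delta$-drift of $P$ under which at least $12\Delta+5$ judges are informative. Then at most one other $\Delta$-drift of $P$ has the same marginal $p$.

In particular, under \eqref{eq:drift}, five informative judges determine $\theta$ and all the new confusion matrices up to at most two candidates.
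\end{proposition}

The competing drifts may use different graphs, and their judges need not be informative. The proof first eliminates $P$. Three drifts with a common marginal would force a $3\times3$ determinant of weights to vanish at every $s$. That determinant is a signed sum of six product functions, and we show that such a sum cannot vanish when five judges are informative.

\begin{proposition}[Sharpness]\label{prop:sharp}
Let $\Delta=0$ and let the judges be binary.
\begin{enumerate}
\item For every $K$, there is a $P$ with two drifts that have the same marginal and different means. Both calibration curves can be strictly increasing in every judge.
\item For $K=4$, there is a $P$ with three drifts that have the same marginal and three different means. All four judges are informative under one of them.
\end{enumerate}
\end{proposition}

\begin{proposition}[Uniqueness for almost every calibration law]\label{prop:generic}
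Let $K\ge12\Delta+5$. For Lebesgue-almost every $P$, distinct $\Delta$-drifts of $P$ have distinct marginals. Moreover, for each graph $G$ of degree at most $\Delta$, the map $\log w\mapsto\sum_yw(\cdot,y)P(\cdot,y)$ on pairs of $G$-additive functions has an injective derivative everywhere.
\end{proposition}

\paragraph{The exceptional laws matter.}
Proposition~\ref{prop:generic} is a dimension count, and its exceptional set contains familiar models. For example, if the log odds of $Y$ are additive under $P$, then exchanging the two classes turns any $0$-drift into another. Proposition~\ref{prop:main} covers these laws and shows that the exchange is then the only ambiguity. In general, if the two candidate means differ by $\delta$, then $O(\delta^{-2}\log(1/\alpha))$ new labels choose between them with error probability $\alpha$, by Hoeffding's inequality.

\paragraph{A consequence that needs no labels.}
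Take $P$ uniform. Its $\Delta$-drifts are the mixtures of two positive Markov random fields on an unknown graph of degree at most $\Delta$. Exchanging the components gives a second drift, so there is no third. Thus every such mixture with $12\Delta+5$ informative coordinates is globally identified up to the names of its components.

\section{Confidence sets and efficiency}

Fix any constant $M>0$. Let $\cW$ be the set of weights $w$ with $|\log w|\le M$ whose logarithms are $G$-additive for some graph $G$ of degree at most $\Delta$. A confidence set is \emph{valid} if it covers $\theta$ with probability at least $1-\alpha$ for every $P$ and every law $Q=wP$ with $w\in\cW$.

Let $\hat P$ and $\hat p$ be the empirical laws of the two samples. Define
\begin{equation}\label{eq:set}
\cC=\Bigl\{\sum_s w'(s,1)P'(s,1):\ 
\|P'-\hat P\|_2^2\le\tfrac{2}{\alpha m},\quad
\Bigl\|\sum_y w'(\cdot,y)P'(\cdot,y)-\hat p\Bigr\|_2^2\le\tfrac{2}{\alpha n}\Bigr\},
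\end{equation}
where $w'\in\cW$ and both $P'$ and $w'P'$ are probability vectors. There may be two candidates, so $\cC$ need not be an interval. Its \emph{length} $|\cC|$ is its Lebesgue measure.

\begin{proposition}[Coverage and length]\label{prop:ci}
\leavevmode
\begin{enumerate}
\item The set $\cC$ is valid for all $m$ and $n$.
\item $\E|\cC|=O(N^{-1/6})$, uniformly over any compact set of pairs $(P,Q)$ that satisfy the hypothesis of Proposition~\ref{prop:main} with $w\in\cW$.
\item If $K\ge12\Delta+5$, then for almost every $P$ and every drift with $w\in\cW$, $\E|\cC|=O(N^{-1/2})$.
\end{enumerate}
\end{proposition}

For model \eqref{eq:drift} we can give the optimal rate at each law. Put
\[
\cK=\{C:\ C\text{ and }\mu C\text{ are both additive}\}.
\]

\begin{proposition}[The three optimal rates]\label{prop:rates}
Let $\Delta=0$, suppose that five judges are informative, and suppose that $|\log w|<M$. Then $\dim\cK\le1$. Define
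\[
\rho=\begin{cases}
1/6&\text{if one of $\mu$, $1/\mu$ and $1/(1-\mu)$ is additive},\\
1/4&\text{if none is, but $\E_Q[\mu(1-\mu)C]\ne0$ for some $C\in\cK$},\\
1/2&\text{otherwise}.
\end{cases}
\]
At $(P,Q)$ we have $\E|\cC|=O(N^{-\rho})$, and every valid confidence set has expected length at least $cN^{-\rho}$ for some $c>0$.
\end{proposition}

\paragraph{A linear calibration curve is the hardest case.}
Without shift, an additive $\mu$ is the favorable case, since a linear adjustment such as \texttt{PPI++} is then efficient. Under drift it gives the slowest rate. To first order, a label shift changes $\log p$ by an affine function of $\mu$. When $\mu$ is additive, reweighting the judges one at a time has the same effect.

\begin{proposition}[Efficient influence function]\label{prop:eif}
In the setting of Proposition~\ref{prop:rates}, call $g:\cS\to\R$ \emph{balanced} if
\begin{equation}\label{eq:balanced}
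\E_Q[g(\hY)\mid\hY_j,Y]=Y\qquad\text{for every judge }j.
\end{equation}
\begin{enumerate}
\item $\rho=1/2$ if and only if a balanced score exists.
\item Suppose that $\cK=\{0\}$ and that $Q$ is the only $0$-drift with marginal $p$. Then the joint maximum likelihood estimator satisfies $\sqrt N(\hat\theta_{\mathrm{MLE}}-\theta)\xrightarrow{d}\mathcal N(0,V)$, where
\[
V=\min_{g\text{ balanced}}\Bigl\{\frac{1+\gamma_1}{\gamma_1}\Var_Q\bigl(g(\hY)\bigr)+(1+\gamma_1)\,\E_P\bigl[w^2\{Y-g(\hY)\}^2\bigr]\Bigr\}
\]
is the efficiency bound. For the minimizing $g$, the efficient influence function is $g(\hY)-\theta$ on the test set and $w\{Y-g(\hY)\}$ on the calibration set.
\end{enumerate}
\end{proposition}

\paragraph{A balanced score makes both corrections.}
Averaging \eqref{eq:balanced} over $\hY_j$ gives $\E_Q[g\mid Y]=Y$, the equation behind RG. Averaging it over $Y$ gives $\E_Q[Y-g\mid\hY_j]=0$, the equation behind PPI. No function of a single imperfect judge satisfies both. With five judges, Propositions~\ref{prop:generic} and~\ref{prop:eif} show that such a score typically exists.

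\section{Beyond binary: Labels with $k$ levels}

Let $Y$ take $k$ values, such as the points of a rating scale, and define $0$-drifts by \eqref{eq:drift}. Say that a judge has \emph{full rank} under $Q$ if its confusion matrix, conditional on any outputs of the other judges, has rank $k$. Several coarse judges may be grouped and counted as one.

\begin{proposition}\label{prop:multi}
For any positive $P$ and any $p$, only finitely many $0$-drifts of $P$ have marginal $p$ and at least $k^2(k+1)$ judges of full rank. Each of them is isolated among all $0$-drifts with marginal $p$.
\end{proposition}

Again there is no condition on the dependence under $P$. The conclusion is weaker than in the binary case: it gives no explicit bound on the number of candidates, and we do not claim that $k^2(k+1)$ is optimal.

\section{Discussion}

A calibration set stays useful after every error rate in it has gone out of date, provided that most of the dependence among the judges persists. Under that assumption the evaluator need not decide between label shift and judge-level covariate shift, and the two may occur together.

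The assumption is substantive. A change in all interactions at once is outside the model, and Proposition~\ref{prop:scope} shows that some restriction is unavoidable. An empty set $\cC$ rejects the model at level $\alpha$, but not every violation can be detected. Our constants depend on the cell probabilities and on how informative the judges are, and they may be large. Computing \eqref{eq:set} is a nonconvex problem, and we have not studied its performance on data.

Three questions remain open: the best constant in front of $\Delta$, the largest number of candidates for $k$ levels, and inference for large panels without estimating the full table $P$.

\clearpage
\appendix
\begin{center}\textbf{\Large Supplementary Materials}\end{center}

\section{Additional Results}

\subsection{Vanishing sums of product functions}

A \emph{product function} on $\{0,1\}^d$ is a function $T(s)=T(0)\prod_jt_j^{s_j}$ with $T(0)\ne0$ and all $t_j>0$. We call $t_j$ its \emph{ratio} in direction $j$.

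\begin{lemma}[Splitting]\label{lem:split}
Let the $T_a$ be product functions and the $L_a$ affine functions. Suppose that either
\begin{enumerate}
\item $T_1+\dots+T_{d+1}=0$ on $\{0,1\}^d$, or
\item $L_1T_1+L_2T_2+L_3T_3=0$ on $\{0,1\}^d$, with $d=5$.
\end{enumerate}
Then there is a direction $j$ with the following property. If the summands are grouped by the ratio of $T_a$ in direction $j$, then each group sums to zero on the whole cube.
\end{lemma}

\begin{proof}
Let $t_{aj}$ be the ratios of $T_a$ and $l_{aj}$ the slopes of $L_a$. We define a commutative algebra $\mathcal R$ of dimension $d+1$, elements $x_j\in\mathcal R$, and a nonzero linear functional $\lambda$. In case (i), take
\[
\mathcal R=\R^{d+1},\qquad x_j=(t_{aj})_a,\qquad\lambda(z)=\sum_aT_a(0)z_a.
\]
In case (ii), take $\mathcal R=(\R[\epsilon]/\epsilon^2)^3$ and $x_j=(t_{aj}(1+\epsilon l_{aj}))_a$, and let $\lambda(z)$ be the coefficient of $\epsilon$ in $\sum_aT_a(0)(1+\epsilon L_a(0))z_a$. In both cases the hypothesis says that $\lambda(\prod_ix_i^{s_i})=0$ for all $s$.

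Put $V_0=\mathrm{span}\{1\}$ and $V_i=V_{i-1}+x_iV_{i-1}$. Then $V_d\subset\ker\lambda$, so
\[
1=\dim V_0\le\dots\le\dim V_d\le d.
\]
Hence $V_j=V_{j-1}$ for some $j$, which gives $x_jV_j\subset V_j$. By commutativity, $x_jV_i\subset V_i$ for all $i\ge j$. Therefore $\lambda(f(x_j)\prod_ix_i^{s_i})=0$ for every polynomial $f$ and every $s$. Choose $f$ equal to one at a given ratio and zero at the other ratios, with zero derivative at all of them. This selects the corresponding group.
\end{proof}

\subsection{From one cube to the whole table}

Let $H$ be a graph of degree at most $3\Delta$, and suppose that at least $12\Delta+5$ judges are informative. Let $\nu(j)$ consist of $j$ and its neighbors in $H$. Since $12\Delta+5>4(3\Delta+1)$,
\begin{equation}\label{eq:room}
\text{the union of any four sets $\nu(j)$ misses some informative judge.}
\end{equation}

A \emph{$d$-cube} in $\cS$ is obtained by choosing $d$ judges, choosing two outputs for each, and fixing the outputs of the rest. It is \emph{admissible} if its $d$ judges are informative and pairwise nonadjacent in $H$. We call $1$-cubes \emph{edges} and $2$-cubes \emph{squares}. By \eqref{eq:room}, every point lies on an admissible $5$-cube. The increment of an $H$-additive function along an edge in direction $j$ does not depend on coordinates outside $\nu(j)$. In particular, such a function is affine on each admissible cube.

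\begin{lemma}[Propagation]\label{lem:prop}
Let $A$ and $B$ be $H$-additive and not both identically zero.
\begin{enumerate}
\item Suppose that they vanish on every admissible square on which both are constant. Then there is no such square.
\item Suppose that they vanish on every admissible edge on which both are constant. Then there is no such edge.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Call an admissible square \emph{null} if $A=B=0$ on it. Take a null square with directions $i,j$ and change coordinates outside $\nu(i)\cup\nu(j)$. The increments along the square stay zero, so by hypothesis the new square is null.

Let $s$ lie on this null square, and let $s'$ differ from $s$ only in coordinate $l$. By \eqref{eq:room}, there are distinct nonadjacent informative judges $i',j'$ outside $\nu(i)\cup\nu(j)\cup\nu(l)$. Changing coordinates $i'$ and $j'$ shows that $s$ lies on a null square with directions $i',j'$. Changing coordinate $l$ in that square shows that $s'$ lies on a null square. Thus one null square forces $A=B=0$ everywhere, a contradiction.

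(ii) The hypothesis implies that of (i). Suppose that $A$ and $B$ are constant on an admissible edge in direction $j$. Choose an informative $i\notin\nu(j)$ and change coordinate $i$. Both functions are constant on the new edge too, so the two edges form a null square. This contradicts (i).
\end{proof}

\section{Proofs of Propositions}

\subsection{Proof of Proposition~\ref{prop:scope}}
\begin{proof}
(i) For each $y$, the possible laws of $\hY$ given $Y=y$ form a full exponential family on $\cS$, with statistics $\mathbf 1\{s_j=c\}$. The mean map of such a family is a bijection from its members onto the relative interior of the convex hull of the statistic's values \citep[Chapter~9]{bn}. Here that set consists of all $K$-tuples of positive marginals. The total mass of each class can be set separately.

(ii) Take $Q(s,y)=p(s)e^{\beta y}P(s,y)/\{P(s,0)+e^\beta P(s,1)\}$. Its mean is continuous in $\beta$, with limits $0$ and $1$.
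\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}
\begin{proof}
Write another drift as $Q'(s,0)=u(s)Q(s,0)$ and $Q'(s,1)=v(s)Q(s,1)$. It has marginal $p$ exactly when
\begin{equation}\label{eq:unit}
(1-\mu)u+\mu v=1\quad\text{on }\cS.
\end{equation}
Its calibration curve is then $\mu'=\mu v$, and $1-\mu'=(1-\mu)u$. Suppose that there are three distinct solutions $(u_i,v_i)$, $i=0,1,2$, one of which is $(1,1)$. Let $H$ be the union of the graphs of the three drifts. All $\log u_i$ and $\log v_i$ are $H$-additive.

\paragraph{Step 1: A solution $(u,v)\ne(1,1)$ is nonconstant on every admissible edge.}
If $u$ and $v$ are both constant on such an edge, then \eqref{eq:unit} at two different values of $\mu$ gives $u=v=1$ there. Apply Lemma~\ref{lem:prop}(ii) to $(\log u,\log v)$.

\paragraph{Step 2: The curve $\mu'$ of any solution is nonconstant on every admissible square.}
This is clear for $(1,1)$. For any other solution,
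\[
(1-\mu')u^{-1}+\mu'v^{-1}-1=0.
\]
If $\mu'$ were constant on the square, this would be a vanishing sum of three product functions. Apply Lemma~\ref{lem:split}(i) with $d=2$. No group can be a single term, so the three ratios agree in some direction. Then $u$ and $v$ are constant in that direction, contrary to Step~1.

\paragraph{Step 3: No two solutions coincide on an admissible square.}
For $a\ne b$, the quotient $(u_b/u_a,v_b/v_a)$ solves \eqref{eq:unit} with $\mu$ replaced by $\mu v_a$. By Step~2, it equals $(1,1)$ on any admissible square on which it is constant. Apply Lemma~\ref{lem:prop}(i) to its logarithm.

\paragraph{Step 4: A vanishing sum of six terms.}
At each $s$, the three vectors $(1,u_i,v_i)$ are orthogonal to $(-1,1-\mu,\mu)$, so their determinant is zero. With $T_{ab}=u_av_b$, this reads
\begin{equation}\label{eq:six}
T_{01}+T_{12}+T_{20}=T_{10}+T_{21}+T_{02}.
\end{equation}
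Restrict to an admissible $5$-cube and take the direction $j$ given by Lemma~\ref{lem:split}(i). By positivity, each group contains terms from both sides of \eqref{eq:six}.

No group has exactly two terms. An equality between terms from opposite sides gives $u_a=u_b$, $v_a=v_b$ or $u_a/v_a=u_b/v_b$ on the cube, for some $a\ne b$. In each case \eqref{eq:unit} gives $(u_a,v_a)=(u_b,v_b)$ on the cube, contrary to Step~3.

\paragraph{Step 5: The remaining groupings.}
There is either one group of six terms or two groups of three. In both cases the terms form two triples, each with a common ratio, and one triple has exactly one term from the left side. After a cyclic relabeling, that term is $T_{01}$. Let $a_i$ and $b_i$ be the slopes of $\log u_i$ and $\log v_i$ in direction $j$. There are three cases:
\[
\begin{array}{lll}
\text{Triples}&\text{Terms sharing a factor give}&\text{Other terms then give}\\[2pt]
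\{01,21,02\},\ \{12,20,10\}&a_0=a_2=a_1,\ \ b_1=b_2=b_0&\\
\{01,10,21\},\ \{12,20,02\}&a_2=a_0=a_1&b_1=b_0=b_2\\
\{01,10,02\},\ \{12,20,21\}&b_2=b_1=b_0&a_0=a_1=a_2.
\end{array}
\]
So all three solutions have the same slopes in direction $j$. One of them is $(1,1)$, so these slopes are zero. This contradicts Step~1.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sharp}}
\begin{proof}
It suffices to construct $\mu$ and product solutions of \eqref{eq:unit}. We then take $P=Q$ with curve $\mu$ and uniform marginal. The solution $(u,v)$ has mean $\E_Q[\mu v]$.

For (i), choose product functions $0<u<1<v$ that decrease strictly in every coordinate, and set $\mu=(1-u)/(v-u)$. The odds of $\mu$ are $(1-u)/(v-1)$, and those of $\mu v$ are $(u^{-1}-1)/(1-v^{-1})$. Both increase strictly. The means differ because $v>1$.

For (ii), we construct a solution of \eqref{eq:six} on a $4$-cube.

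\paragraph{Step 1: Six nodes.}
For small $r>0$ and $\kappa>0$, put
\[
h(x)=\frac{(x-1)^2(x+r)}{x},\qquad c_\kappa(x)=(x-1)^2(x+r)-\kappa x,\qquad D(x)=2x^2+rx+r.
\]
Then $D>0$ and $h'(x)=(x-1)D(x)/x^2$. The cubic $c_\kappa=x(h-\kappa)$ has roots $x_1(\kappa)<0<x_2(\kappa)<1<x_3(\kappa)$. Its discriminant is
\[
\delta(\kappa)=4\kappa(\kappa^2-\sigma\kappa+\sigma'),\qquad\sigma=2-5r-r^2/4,
\]
where $\sigma'$ does not depend on $\kappa$. Let $a=3/2$, and let $b$ be near $b^*=\sigma-a$, which is near $1/2$. By the sign of $h'$, the roots of $c=c_ac_b$ are ordered as
\[
x_1(a)<x_1(b)<x_2(a)<x_2(b)<x_3(b)<x_3(a).
\]

\paragraph{Step 2: Equal sums.}
For large $L$, name the two outputs of each of the first three judges $x_1(L)$ and $x_3(L)$. These tend to $-\infty$ and $+\infty$. Name the outputs of the fourth judge $x_2(1/L)$ and $x_3(1/L)$, which tend to $1$. For each root $z$ of $c$, define the positive product function
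\[
T[z](s)=\frac{\prod_{j=1}^4|z-s_j|}{|c'(z)|}.
\]
Lagrange interpolation gives $\sum_zf(z)/c'(z)=0$ whenever $\deg f\le4$. Take $f(x)=\prod_j(x-s_j)$. In the order above, the signs of the six terms are $+,-,+,-,-,+$, up to a common sign. So the sum of $T[z]$ over the roots of $c_a$ equals its sum over the roots of $c_b$.

\paragraph{Step 3: Equal products.}
The product of $T[z]$ over the roots of $c_a$ is $\prod_j|c_a(s_j)|/\{\delta(a)|\mathrm{Res}(c_a,c_b)|\}$, and similarly for $b$. The two products agree for all $s$ if
\[
\Bigl(\frac{L-a}{L-b}\Bigr)^3\,\frac{a-1/L}{\delta(a)}-\frac{b-1/L}{\delta(b)}=0.
\]
As $L\to\infty$, the left side tends to $a/\delta(a)-b/\delta(b)$. This changes sign at $b^*$, because $\delta(a)/a-\delta(b)/b=4(a-b)(a+b-\sigma)$. So there are solutions $b=b_L\to b^*$, which we now use.

\paragraph{Step 4: Three solutions.}
Let $T_{20},T_{01},T_{12}$ be $T[z]$ at $x_1(b),x_2(b),x_3(b)$, and let $T_{21},T_{10},T_{02}$ be $T[z]$ at $x_1(a),x_2(a),x_3(a)$, in these orders. Put $u_0=v_0=1$ and
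\[
u_1=\frac{T_{12}}{T_{02}},\qquad v_1=\frac{T_{21}}{T_{20}},\qquad
u_2=\frac{T_{21}}{T_{01}},\qquad v_2=\frac{T_{12}}{T_{10}}.
\]
By Step~3, $u_iv_l/T_{il}$ is the same for all $i\ne l$. By Step~2, the three points $(u_i,v_i)$ are therefore collinear at every $s$.

We have $|c'(z)|=(a-b)|z-1|D(z)$. Hence $T[z]/T[z']\to D(z')/D(z)$ as $L\to\infty$. Now let $r\to0$. The roots $x_1(b)$ and $x_2(a)$ are $O(r)$, so $D\sim r$ at both. The other roots tend to $1\pm\sqrt{3/2}$ and $1\pm\sqrt{1/2}$. In this iterated limit,
\[
u_1\to\Bigl(\frac{1+\sqrt{3/2}}{1+\sqrt{1/2}}\Bigr)^2>1,\qquad v_1\to0,\qquad
\frac{v_1}{v_2}\to\Bigl(\frac{1+\sqrt{1/2}}{1-\sqrt{3/2}}\Bigr)^2>1.
\]
So for small $r$ and then large $L$, we have $v_2<v_1<1<u_1$ everywhere. Set $\mu=(u_1-1)/(u_1-v_1)\in(0,1)$. All three pairs solve \eqref{eq:unit}, and their means are distinct.

\paragraph{Step 5: The judges are informative.}
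View $u_1$ and $v_1$ as smooth functions of $(1/s_1,1/s_2,1/s_3,s_4)$ near $(0,0,0,1)$. At that point, the partial derivatives of $\log u_1$ are $x_3(a)-x_3(b)$ in the first three variables and $(x_3(a)-1)^{-1}-(x_3(b)-1)^{-1}$ in the fourth. These have nonzero limits as $r\to0$. The derivatives of $\log v_1$ stay bounded while $v_1\to0$. For small $r$, the odds $(u_1-1)/(1-v_1)$ thus have four nonzero partial derivatives near that point. For large $L$, it follows that $\mu$ changes along every edge.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:generic}}
\begin{proof}
Let $\ell=P(\cdot,1)/P(\cdot,0)$. Suppose that two distinct drifts, with weights $(u,v)$ and $(u',v')$ relative to $P$, have the same marginal. Then $u-u'=\ell(v'-v)$. Choose a $5$-cube through a point where they differ, using judges that are pairwise nonadjacent in both graphs. On this cube the four log weights are affine.

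Let $Z$ be the subset of the cube where $u=u'$, or equivalently $v=v'$. Let $e$ be the dimension of the space of affine functions restricted to $Z$. The nonzero affine function $\log(u/u')$ vanishes on $Z$, so $e\le5$. Also $|Z|\le2^{e-1}$, since a nonempty $Z$ projects injectively onto some $e-1$ coordinates.

For fixed $Z$, the four log weights lie in a space of dimension $24-2e$. Off $Z$, they determine $\ell$ smoothly. So the restriction of $\ell$ to the cube lies in a smooth image of dimension at most $24-2e+|Z|\le30$, which is null in $\R^{32}$. There are finitely many cubes and sets $Z$.

A nonzero kernel vector $(A,B)$ of the derivative satisfies $uA+\ell vB=0$. The same count applies to $(\log u,\log v,A,B)$, with $Z=\{A=0\}=\{B=0\}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ci}}

We first bound how degenerate a solution can be. Fix a graph $G$ of degree at most $\Delta$.

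\begin{lemma}\label{lem:local}
Assume the hypothesis of Proposition~\ref{prop:main}.
\begin{enumerate}
\item Let $(u,v)\ne(1,1)$ correspond to a second drift with marginal $p$. If $A,B$ are $G$-additive and $(1-\mu)uA+\mu vB=0$, then $A=B=0$.
\item The $G$-additive pairs with $(1-\mu)A+\mu B=0$ form a space of dimension at most one.
\item No smooth curve of $G$-additive pairs that starts at zero with nonzero velocity satisfies
\[
(1-\mu)e^{A(\tau)}+\mu e^{B(\tau)}=1+O(\tau^4).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be the union of $G$ and the graphs of the one or two drifts with marginal $p$.

(i) We also have $(1-\mu)(u-1)+\mu(v-1)=0$. Eliminating $\mu$ gives
\[
(A-B)+Bu^{-1}-Av^{-1}=0.
\]
Apply Lemma~\ref{lem:split}(ii) on any admissible $5$-cube. By Step~1 of the proof of Proposition~\ref{prop:main}, the three ratios are not all equal in any direction. So one term forms a group by itself, and one of $A-B$, $B$ and $A$ vanishes on the cube. The assumed equation has positive coefficients, so $A=B=0$ there. These cubes cover $\cS$.

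(ii) A pair in this space vanishes on any admissible edge on which it is constant. By Lemma~\ref{lem:prop}(ii), a nonzero pair has a nonzero slope vector $\pi_j\in\R^2$ in each direction of an admissible $5$-cube.

Suppose that there are two independent pairs. Use them as the rows of a matrix $J(s)=J_0+\sum_js_jJ_j$ on the cube. Every nontrivial combination of the rows has nonzero slope vectors, so $\det J_j\ne0$ for $j=1,\dots,5$. On the other hand, $\det J(s)=0$ for all $s$. Taking mixed second differences shows that $J_1,\dots,J_5$ are pairwise orthogonal for the quadratic form $\det$. Five pairwise orthogonal nonisotropic vectors are linearly independent, which is impossible for $2\times2$ matrices.

(iii) Write $A(\tau)=\tau A+\tau^2A_2+\tau^3A_3+O(\tau^4)$, and similarly for $B$. Put $C=B-A$. The first-order equation gives $A=-\mu C$ and $B=(1-\mu)C$. Multiplying the next two equations by $C$ gives
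\begin{align}
BA_2-AB_2-\tfrac12ABC&=0,\label{eq:second}\\
BA_3-AB_3+AB(A_2-B_2)+\tfrac16AB(A^2-B^2)&=0.\label{eq:third}
\end{align}
Work on an admissible $5$-cube, with the nonzero slope vectors $\pi_j$ of $(A,B)$. Let $\Gamma$ be the symmetric trilinear form of the cubic $(a,b)\mapsto ab(b-a)$. Mixed third differences of \eqref{eq:second} give $\Gamma(\pi_i,\pi_j,\pi_l)=0$ for distinct $i,j,l$.

For $\pi=(a,b)\ne0$, the bilinear form $\Gamma(\pi,\cdot,\cdot)$ has determinant $-(a^2-ab+b^2)/9\ne0$. So $\Gamma(\pi_i,\pi_j,\cdot)$ is a nonzero functional, and the other three slope vectors are parallel. It follows that all five are parallel and that $\Gamma(\pi_1,\pi_1,\pi_1)=0$. Thus one of $A$, $B$ and $C$ is constant on the cube, and the other two have five nonzero slopes. The constant is nonzero, because $A$, $B$ and $C$ vanish at the same points. Rescale $\tau$ to make it one.

If $A=1$, the left side of \eqref{eq:third} is $-B^3/6$ plus a polynomial of degree at most two. If $B=1$, it is $A^3/6$ plus such a polynomial. If $C=1$, then \eqref{eq:second} says that $AL$ is affine, where $L=A_2-B_2-A/2$. The slopes of $A$ and $L$ then satisfy $l_i/a_i=-l_j/a_j$ for all $i\ne j$, so $L$ is constant. The left side of \eqref{eq:third} is then $(\frac12-\frac13)A^3$ plus a polynomial of degree at most two. In all three cases a mixed third difference is nonzero, a contradiction.
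\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ci}]
\leavevmode
\paragraph{Step 1: Coverage.}
We have $\E\|\hat P-P\|_2^2\le1/m$ and $\E\|\hat p-p\|_2^2\le1/n$. Markov's inequality gives (i).

\paragraph{Step 2: Reduction to approximate solutions.}
For $x=\log w'$ and $\xi=(P,p)$, put
\[
F(x;\xi)=\sum_ye^{x(\cdot,y)}P(\cdot,y)-p,\qquad\vartheta(x;\xi)=\sum_se^{x(s,1)}P(s,1).
\]
Let $\Theta(\varepsilon;\xi)$ be the $\varepsilon$-neighborhood of $\{\vartheta(x;\xi):e^x\in\cW,\ \|F(x;\xi)\|_2\le\varepsilon\}$. The weights are bounded, so $\cC\subset\Theta(\hat\varepsilon;\xi)$, where $\hat\varepsilon$ is a constant multiple of
\[
m^{-1/2}+n^{-1/2}+\|\hat P-P\|_2+\|\hat p-p\|_2.
\]
Here $\E\hat\varepsilon=O(N^{-1/2})$, and $|\cC|\le1$ always. By Jensen's inequality, a bound $|\Theta(\varepsilon;\xi)|=O(\varepsilon^{1/r})$ for small $\varepsilon$ gives $\E|\cC|=O(N^{-1/(2r)})$.

Fix a true pair, with observable laws $\xi^*$ and log weight $x^*$. For (ii), it suffices to prove the bound with $r=3$ uniformly for $\xi$ near $\xi^*$. We may treat the finitely many graphs $G$ separately. By compactness, when $\xi$ is near $\xi^*$ and $\varepsilon$ is small, every $G$-additive approximate solution is near a $G$-additive zero of $F(\cdot;\xi^*)$. By Proposition~\ref{prop:main}, there are at most two zeros.

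\paragraph{Step 3: Zeros with injective derivative.}
Near such a zero, $\|x-x'\|=O(\|F(x;\xi)-F(x';\xi)\|)$ uniformly in $\xi$. This zero therefore contributes length $O(\varepsilon)$. Together with Proposition~\ref{prop:generic}, this proves (iii). By Lemma~\ref{lem:local}(i), it also covers any zero other than $x^*$.

\paragraph{Step 4: A singular zero at $x^*$.}
Note that
\[
F(x^*+(A,B);\xi^*)=p\,\{(1-\mu)e^A+\mu e^B-1\}.
\]
By Lemma~\ref{lem:local}(ii), the kernel of the derivative is spanned by one vector $e$. Write $x=x^*+\tau e+z$ with $z\perp e$, and let $\Pi$ be the orthogonal projection onto the range of the derivative. The implicit function theorem solves $\Pi F=0$ for $z$, giving a smooth curve $x(\tau;\xi)$. At $\xi^*$ this curve has velocity $e$ at $\tau=0$. Put $\varphi(\tau;\xi)=F(x(\tau;\xi);\xi)$.

The map $z\mapsto\Pi F$ has a uniformly Lipschitz local inverse. So every approximate solution near $x^*$ satisfies
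\begin{equation}\label{eq:tube}
\|x-x(\tau;\xi)\|=O(\varepsilon),\qquad\|\varphi(\tau;\xi)\|=O(\varepsilon).
\end{equation}
By Lemma~\ref{lem:local}(iii), $\varphi(\cdot;\xi^*)$ vanishes at zero to an exact order $r\in\{2,3\}$. Hence some coordinate $f$ of $\varphi$ has $|\partial_\tau^rf|\ge c>0$ near $(0,\xi^*)$.

By Rolle's theorem, a set $\{\tau:|f|\le t\}$ consists of at most $r+1$ intervals. On one of length $\ell$, an $r$th finite difference gives $c(\ell/r)^r\le2^rt$. So the values of $\tau$ allowed by \eqref{eq:tube} lie in at most four intervals of length $O(\varepsilon^{1/r})$. Since $\vartheta$ is Lipschitz, this zero contributes length $O(\varepsilon^{1/r})$, uniformly for $\xi$ near $\xi^*$. This proves (ii).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rates}}
\begin{proof}
We keep the notation of the preceding proof. The kernel at $x^*$ consists of the pairs $(A,B)=(-\mu C,(1-\mu)C)$ with $C\in\cK$. So $\dim\cK\le1$ by Lemma~\ref{lem:local}(ii). The derivative of $\vartheta$ along such a pair is
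\[
\dot\vartheta=\E_Q[\mu B]=\E_Q[\mu(1-\mu)C].
\]

\paragraph{Step 1: When the order is three.}
Suppose that $\cK\ne\{0\}$. Since $\varphi''(0)=(I-\Pi)D^2F[e,e]$, we have $r=3$ exactly when
\[
(1-\mu)A^2+\mu B^2=-AB
\]
can be written as $(1-\mu)A'+\mu B'$ with $A',B'$ additive. If $A$ or $B$ is constant, take $A'=B'=-AB$. If $C$ is constant, take $A'=0$ and $B'=CB$.

Conversely, $r=3$ gives \eqref{eq:second} on all of $\cS$. As in Lemma~\ref{lem:local}(iii), the slope vectors on one admissible $5$-cube are nonzero multiples of some $\pi$ with $\Gamma(\pi,\pi,\pi)=0$. Let $\pi'$ be the increment of $(A,B)$ along any edge of $\cS$. Take a third difference using that edge and two other directions of the cube. This gives $\Gamma(\pi,\pi,\pi')=0$, so $\pi'$ is a multiple of $\pi$. Hence one of $A$, $B$ and $C$ is constant on $\cS$.

A nonzero kernel vector with $C$, $A$ or $B$ constant exists exactly when $\mu$, $1/\mu$ or $1/(1-\mu)$, respectively, is additive. In these cases $C$ has constant sign, so $\dot\vartheta\ne0$. Thus $\rho=1/6$ means $r=3$, and $\rho=1/4$ means $r=2$ with $\dot\vartheta\ne0$. The case $\rho=1/2$ means that the kernel is zero, or that $r=2$ and $\dot\vartheta=0$.

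\paragraph{Step 2: Upper bounds.}
The preceding proof covers every case except $r=2$ with $\dot\vartheta=0$. In that case \eqref{eq:tube} at $\xi=\xi^*$ gives $\tau^2=O(\varepsilon)$. Hence $\vartheta-\theta=O(\tau^2+\varepsilon)=O(\varepsilon)$, as required.

\paragraph{Step 3: Lower bounds.}
If $\rho<1/2$, let $Q_\tau$ be the normalization of $e^{x(\tau;\xi^*)}P$. If $\rho=1/2$, let $Q_\tau\propto e^{\tau y}Q$. For small $\tau$, these are drifts of $P$ with weights in $\cW$.In each case the mean $\theta_\tau$ has nonzero derivative at zero, and the marginal satisfies $p_\tau-p=O(|\tau|^{1/(2\rho)})$. Since $p$ is positive, $\chi^2(p_\tau\|p)=O(|\tau|^{1/\rho})$. The calibration law does not change. So for $|\tau|\le cN^{-\rho}$ with $c$ small, the laws of the data under $Q_\tau$ and $Q$ are within total variation $(1-\alpha)/2$.

Under $Q$, a valid set therefore contains each such $\theta_\tau$ with probability at least $(1-\alpha)/2$. These values fill an interval of length of order $N^{-\rho}$. Fubini's theorem completes the proof.
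\end{proof}

\subsection{Proof of Proposition~\ref{prop:eif}}
\begin{proof}
(i) A score is balanced exactly when $Y-g$ is orthogonal under $Q$ to every $f=(1-Y)A+YB$ with $A,B$ additive. Equivalently,
\[
\E_Q\bigl[g\{(1-\mu)A+\mu B\}\bigr]=\E_Q[\mu B]\qquad\text{for all additive }A,B.
\]
This linear system is solvable if and only if its right side vanishes whenever $(1-\mu)A+\mu B=0$. By Step~1 of the preceding proof, that is the case $\rho=1/2$.

(ii) Near the truth, the model is a smooth parametric family of two multinomial laws. Its information is nonsingular because $\cK=\{0\}$. Uniqueness and compactness make the MLE consistent, so it is asymptotically normal and efficient \citep[Chapters~5 and~8]{vdv}. The efficiency bound is the least variance of a gradient, and we now list the gradients.

A path in the model has a calibration score $h$ with $\E_P[h]=0$. The score of $Q$ is $h+f$, with $f$ as in (i) and $\E_Q[h+f]=0$. A mean-zero pair $(\psi,g-\theta)$ is a gradient if
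\[
\E_P[\psi h]=\E_Q[(Y-g)(h+f)]
\]
along every path. Taking $h=0$, and using $\E_Q[Y-g]=0$, shows that $g$ is balanced. The equation then reduces to $\psi=w(Y-g)$. Conversely, every balanced $g$ gives a gradient in this way. The two samples contribute their variances with factors $N/n$ and $N/m$, which yields $V$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:multi}}
\begin{proof}
Let $Q$ be one of the drifts in question and put $\mu_y=Q(Y=y\mid\hY=\cdot)$ for $y=1,\dots,k$. The drifts with marginal $p$ correspond to the solutions of $\sum_y\mu_yu_y=1$ with each $\log u_y$ additive. These form a semialgebraic set, which has finitely many isolated points. It therefore suffices to show that $u=(1,\dots,1)$ is isolated.

Suppose that it is not. The curve selection lemma \citep[Proposition~8.1.13]{bcr} gives a nonconstant real-analytic arc $u(\tau)$ of solutions, defined for small $\tau>0$ and tending to $(1,\dots,1)$ as $\tau\to0$. Set $u_0=1$ and $\mu_0=-1$, so that $\sum_{y=0}^k\mu_yu_y(\tau)=0$. Put $L_y=\partial_\tau\log u_y$.

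\paragraph{Step 1: The arc involves every full-rank judge.}
Differentiating gives $\sum_{y\ge1}\mu_yu_yL_y=0$. Let $j$ have full rank. For small $\tau$ and any outputs of the other judges, the matrix $(\mu_yu_y)_{s_j,\,y\ge1}$ has rank $k$. If no $L_y$ depended on $s_j$, all $L_y$ would therefore vanish, and the arc would be constant.

So we can choose two outputs of each full-rank judge $j$ such that the increments $l_{yj}(\tau)$ of the $L_y$ between them are not all identically zero. Restrict to the resulting cube. Note that $l_{0j}=0$.

\paragraph{Step 2: Grouping the labels.}
Let $J$ start as the set of full-rank judges. Call $y,y'\in\{0,\dots,k\}$ equivalent if $l_{yj}\equiv l_{y'j}$ for all $j\in J$. While two inequivalent labels differ on fewer than $k(k+1)$ judges of $J$, delete those judges from $J$. Each deletion reduces the number of classes, so there are at most $k$ deletions. Fewer than $k^2(k+1)$ judges are deleted in all.

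At the end, $J$ is nonempty, so there are at least two classes by Step~1. Any two classes differ on at least $k(k+1)$ judges of $J$. Fix the outputs outside $J$.

\paragraph{Step 3: A linear dependence at every vertex.}
For $y$ in a class $c$ and $s\in\{0,1\}^J$, we can write
\[
u_y(\tau;s)=a_y(s)\,g_y(\tau)\,e^{\Phi_c(\tau;s)}.
\]
Here $a_y,g_y>0$, the function $\Phi_c$ is linear in $s$, and $\partial_\tau\Phi_c=\sum_{j\in J}l_{yj}s_j$. Let $V_c=\mathrm{span}\{g_y:y\in c\}$ and $r_c=\dim V_c$.

Choose $\tau_0$ at which the Wronskian of each $V_c$ is nonzero, as is every difference $l_{yj}-l_{y'j}$ that is not identically zero. This is possible by analyticity. With $z=\tau-\tau_0$, each $V_c$ has a basis $e_{ci}=z^i+O(z^{i+1})$, $0\le i<r_c$. For every vertex $s$, the functions
\[
\tau\mapsto e_{ci}(\tau)\,e^{\Phi_c(\tau;s)-\Phi_c(\tau_0;s)}
\]
are linearly dependent. Indeed, $\sum_y\mu_yu_y=0$ is a relation among them. It is nontrivial because a class not containing $0$ contributes a positive function.

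\paragraph{Step 4: The leading part of the Wronskian.}
Let $W(s)$ be the determinant of the Taylor coefficients of these functions, of orders $0,\dots,\sum_cr_c-1$. It vanishes on $\{0,1\}^J$. Put $\lambda_c(s)=\partial_\tau\Phi_c(\tau_0;s)$. The coefficient of $z^l$ in function $(c,i)$ is zero for $l<i$. For $l\ge i$, it is a polynomial in $s$ of degree at most $l-i$, whose part of that degree is $\lambda_c^{l-i}/(l-i)!$. Hence $W$ has degree at most
\[
d=\sum_{c<c'}r_cr_{c'}\le k(k+1)/2.
\]
Its part of degree $d$ is the corresponding determinant for the functions $z^ie^{\lambda_cz}$. By the confluent Vandermonde formula, this is a nonzero multiple of
\begin{equation}\label{eq:vander}
\prod_{c<c'}(\lambda_{c'}-\lambda_c)^{r_cr_{c'}}.
\end{equation}
A polynomial of degree at most $d$ that vanishes on the cube has no squarefree monomial of degree $d$. So \eqref{eq:vander} is zero in the algebra $\R[s]/(s_j^2:j\in J)$.

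\paragraph{Step 5: Contradiction.}
In this algebra, multiplication by a linear form with $t>2i$ nonzero coefficients is injective on the part of degree $i$ \citep{gottlieb}. To see this, rescale the variables so that these coefficients are one. Treat each monomial in the other variables separately, which can only lower $i$. If $U$ is multiplication by $s_1+\dots+s_t$, then $U^\top U-UU^\top=(t-2i)I$ in degree $i$, so $U$ is injective.

Each of the $d$ factors in \eqref{eq:vander} has at least $k(k+1)\ge2d$ nonzero coefficients. Multiplying them one at a time shows that their product is nonzero, contradicting Step~4.
\end{proof}

\end{document}
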